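\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\smin}{\sigma_{\min}}
\newcommand{\sA}{\mathcal A}
\newcommand{\sB}{\mathcal B}
\newcommand{\sX}{\mathcal X}

\title{One Scalar Identity for the Spectral Condition Numbers\\ of Full Rank Linear Least Squares Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Grcar expresses the spectral condition number of a full rank least-squares solution as the maximum of a sum of two singular values, and places it between the limits of Malyshev and Bj\"orck. The whole theorem is proved here in about a page. Differentiating one normal equation gives a scalar identity that holds for every perturbation of the matrix. One substitution in the identity yields the exact formula and the upper limit, and a second yields the lower limit. The two singular values, whose evaluation is the longest part of the original proof, never have to be found.
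\end{abstract}

\section{Introduction}

\subsection{Purpose}

The accuracy that can be expected of a least-squares fit is governed by its condition numbers, so it is useful to have a derivation of them that is complete and fits on a blackboard.

This paper gives such a derivation for the problem
\begin{equation}\label{eqn:problem}
x=\arg\min_u\|b-Au\|,\qquad r=b-Ax,\qquad A^tr=0,
\end{equation}
in which $A$ is a real $m\times n$ matrix of rank $n$. Unmarked norms are $2$-norms, for both vectors and matrices. The result to be proved is that of \citet[thm.~4.1]{Grcar2010a}, including its exact formula and its arbitrary scale factors. The prerequisites are the product rule, the Cauchy--Schwarz inequality, and the existence of the singular value decomposition.

Section~\ref{sec:definition} defines the condition numbers. Section~\ref{sec:results} presents the estimates with an example. Section~\ref{sec:derivation} contains the entire proof. Section~\ref{sec:discussion} compares it with earlier proofs and determines when the limits are attained.

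\subsection{Prior Work}

\citet[p.~144]{GolubWilkinson1966} found that the sensitivity of $x$ can involve the square of the matrix condition number. The upper limit below goes back to \citet[pp.~15, 17]{Bjorck1967}, and it was studied further by \citet[pp.~224--226]{Wedin1973} and \citet[p.~251]{vanderSluis1975}. When changes to $A$ are measured in the Frobenius norm, the condition number is known exactly from \citet[p.~93]{Geurts1982}, \citet[p.~525]{Gratton1996}, and \citet[p.~1187]{Malyshev2003}. \citet[p.~1189]{Malyshev2003} obtained the same expression as a lower limit for the spectral norm.\footnote{This history and its page references follow \citet[sec.~1.2 and table~5.1]{Grcar2010a}.} The report of \citet{Grcar2003} also determines the spectral condition number within a factor $\sqrt2$. \citet{Arioli2007} estimated condition numbers in both norms for linear functions of $x$, and \citet{Baboulin2009} treated such functions through the adjoint of the derivative.

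The closest work is \citet{Grcar2010a}, which introduced the exact spectral formula. Grcar forms the Jacobian matrix with respect to the entries of $A$, passes to its transpose, and identifies the dual of the spectral norm as the sum of the singular values, or nuclear norm. He then evaluates the nuclear norm of a general rank $2$ matrix and reads the two limits from the resulting trigonometric expression.

The present proof has three debts. Equation~\eqref{eqn:derivative} is the classical derivative of $x$ in the adjoint form used by Baboulin and Gratton and by Grcar. The first substitution in section~\ref{sec:A} is the usual maximizer in the duality of the spectral and nuclear norms \citep{vonNeumann1937}, as in the argument of Kahan reported by \citet[lem.~6.2]{Grcar2010a}. The second is the worst perturbation for the Frobenius norm, and it is followed by the familiar comparison of the Frobenius and nuclear norms. The contribution here is the observation that these two substitutions, made in one identity, prove the formula and both limits.

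\section{Condition numbers}\label{sec:definition}

The solution $x=(A^tA)^{-1}A^tb$ is a rational function of the data, so it is differentiable wherever $A$ has full column rank. Let $x(\epsilon)$ be the solution for the data $A+\epsilon E$ and $b+\epsilon f$, and let $\dot x=\dot x(E,f)$ be its derivative at $\epsilon=0$.

Changes to $A$, $b$, and $x$ are measured by the scaled norms
\begin{equation}\label{eqn:norms}
\frac{\|\Delta A\|}{\sA},\qquad \frac{\|\Delta b\|}{\sB},\qquad \frac{\|\Delta x\|}{\sX},
\end{equation}
where $\sA$, $\sB$, $\sX$ are any positive constants. A condition number is the induced norm of a derivative \citep{Rice1966}. Thus
\begin{equation}\label{eqn:definition}
\chi_x(A)=\frac{\sA}{\sX}\max_{\|E\|\le1}\|\dot x(E,0)\|,
\qquad
\chi_x(b)=\frac{\sB}{\sX}\max_{\|f\|\le1}\|\dot x(0,f)\|.
\end{equation}

\section{Conditioning of the solution}\label{sec:results}

\subsection{The relative condition numbers}

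Suppose for this section that $x\ne0$, and choose
\begin{equation}\label{eqn:relative}
\sA=\|A\|,\qquad \sB=\|b\|,\qquad \sX=\|x\|.
\end{equation}
Let $\smin$ be the least singular value of $A$. The matrix condition number $\kappa$, van der Sluis's ratio $\nu$, and the angle $\theta$ between $b$ and $Ax$ satisfy
\[
\kappa=\frac{\|A\|}{\smin},\qquad
\nu=\frac{\|Ax\|}{\smin\|x\|},\qquad
\tan\theta=\frac{\|r\|}{\|Ax\|},\qquad
\sec\theta=\frac{\|b\|}{\|Ax\|}.
\]
In these terms, section~\ref{sec:derivation} proves
\begin{equation}\label{eqn:estimates}
\kappa\sqrt{(\nu\tan\theta)^2+1}\;\le\;\chi_x(A)\;\le\;\kappa\,(\nu\tan\theta+1),
\qquad
\chi_x(b)=\nu\sec\theta .
\end{equation}

\subsection{Example}

The two problems
\[
A=\begin{bmatrix}1\\0\end{bmatrix},\quad b=\begin{bmatrix}1\\1\end{bmatrix}
\qquad\text{and}\qquad
A=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\quad b=\begin{bmatrix}1\\0\\1\end{bmatrix}
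\]
both have $\kappa=\nu=\tan\theta=1$, so the limits for both are $\sqrt2$ and $2$. In the first, $\dot x(E,0)=E_{21}-E_{11}$, and hence $\chi_x(A)=\sqrt2$. In the second, let $E_{21}=-1$ and $E_{32}=1$ be the only nonzero entries of $E$. Then $\|E\|=1$ and $x(\epsilon)=(1,2\epsilon)^t+O(\epsilon^2)$, and hence $\chi_x(A)=2$. Thus either limit can be attained, the factor $\sqrt2$ between the condition number and its upper limit can occur, and $\kappa$, $\nu$, $\theta$ do not determine $\chi_x(A)$.

\section{Derivation of the condition numbers}\label{sec:derivation}

\subsection{One normal equation}

The length $\|\dot x\|$ is the maximum of $y^t\dot x$ over unit vectors $y$. Two maxima can be taken in either order, so \eqref{eqn:definition} may be evaluated by maximizing $y^t\dot x$ first over the perturbation and then over $y$.

Fix a unit vector $y\in\mathbb R^n$ and put $z=(A^tA)^{-1}y$. Then
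\begin{equation}\label{eqn:sizes}
\|z\|\le\frac1{\smin^2},\qquad \|Az\|=\sqrt{y^tz}\le\frac1{\smin}.
\end{equation}
Both are equalities when $y$ is a unit eigenvector $w$ of $A^tA$ for the eigenvalue $\smin^2$.

The perturbed residual is orthogonal to the columns of the perturbed matrix, so
\[
\big[(A+\epsilon E)z\big]^t\,\big[b+\epsilon f-(A+\epsilon E)\,x(\epsilon)\big]=0 .
\]
Differentiate at $\epsilon=0$ and use $(Az)^tA=y^t$ to obtain
\begin{equation}\label{eqn:derivative}
y^t\dot x=r^tEz-(Az)^tEx+(Az)^tf .
\end{equation}

\subsection{Condition number with respect to $b$}\label{sec:b}

Let $E=0$. The maximum of \eqref{eqn:derivative} over $\|f\|\le1$ is $\|Az\|$, and by \eqref{eqn:sizes} the maximum of this over $y$ is $1/\smin$. Hence $\chi_x(b)=\sB/(\sX\smin)$.

\subsection{Condition number with respect to $A$}\label{sec:A}

Let $f=0$. The right side of \eqref{eqn:derivative} is $\sum_{j,k}G_{jk}E_{jk}$ for the matrix
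\begin{equation}\label{eqn:G}
G=rz^t-(Az)x^t=\sum_i\sigma_i\,p_iq_i^t .
\end{equation}
The last expression is a singular value decomposition, with orthonormal $p_i$ and orthonormal $q_i$. It has at most two terms because $G$ has rank at most $2$; if a term is absent, its $\sigma_i$ is read as $0$. The two expressions for $G$ give, for every $E$,
\begin{equation}\label{eqn:identity}
\boxed{\;y^t\dot x\;=\;r^tEz-(Az)^tEx\;=\;\sum_i\sigma_i\,p_i^tEq_i\;}
\end{equation}

\emph{Substitute $E=\sum_ip_iq_i^t$.} This matrix has $\|E\|\le1$ and makes each $p_i^tEq_i$ equal to $1$, the most that $\|E\|\le1$ allows. It therefore maximizes the right side of \eqref{eqn:identity}. Bounding the middle by the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eqn:upper}
\max_{\|E\|\le1}y^t\dot x\;=\;\sigma_1+\sigma_2\;\le\;\|r\|\,\|z\|+\|Az\|\,\|x\| .
\end{equation}

\emph{Substitute $E=G$.} Because $r^tAz=0$, equation \eqref{eqn:G} gives $r^tG=\|r\|^2z^t$ and $(Az)^tG=-\|Az\|^2x^t$. Also $p_i^tGq_i=\sigma_i$. Thus \eqref{eqn:identity} gives
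\begin{equation}\label{eqn:lower}
\|r\|^2\|z\|^2+\|Az\|^2\|x\|^2\;=\;\sigma_1^2+\sigma_2^2\;\le\;(\sigma_1+\sigma_2)^2 .
\end{equation}

\subsection{Summary}

\begin{theorem}[Spectral condition numbers; Grcar]\label{thm:main}
Let $A$ have full column rank, let $x$ and $r$ be as in \eqref{eqn:problem}, and use the norms \eqref{eqn:norms}. Then
\[
\chi_x(b)=\frac{\sB}{\sX\smin},
\qquad
\chi_x(A)=\frac{\sA}{\sX}\max_{\|y\|=1}\,(\sigma_1+\sigma_2),
\]
where $\sigma_1$ and $\sigma_2$ are the two possibly nonzero singular values of\,\footnote{Grcar writes $\Delta x$ for $y$, and writes this matrix as $u_1v_1^t+u_2v_2^t$ with $u_1=r$, $v_1=z$, $u_2=-Az$, $v_2=x$.}
\[
r\,\big[(A^tA)^{-1}y\big]^t-\big[A(A^tA)^{-1}y\big]\,x^t .
\]
The limits of Malyshev and Bj\"orck hold,
\[
\frac{\sA}{\sX\smin}\sqrt{\Big(\frac{\|r\|}{\smin}\Big)^2+\|x\|^2}
\;\le\;\chi_x(A)\;\le\;
\frac{\sA}{\sX\smin}\Big(\frac{\|r\|}{\smin}+\|x\|\Big),
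\]
and the upper limit is at most $\sqrt2\,\chi_x(A)$. For $x\ne0$ and the scale factors \eqref{eqn:relative}, the limits and the formula for $\chi_x(b)$ become \eqref{eqn:estimates}.
\end{theorem}

\begin{proof}
The value of $\chi_x(b)$ is in section~\ref{sec:b}. Maximizing \eqref{eqn:upper} over $y$ gives the formula for $\chi_x(A)$ and, by \eqref{eqn:sizes}, the upper limit. Equation \eqref{eqn:lower} at $y=w$ gives the lower limit. The upper limit is at most $\sqrt2$ times the lower because $(\alpha+\beta)^2\le2(\alpha^2+\beta^2)$. Finally, \eqref{eqn:estimates} follows from $\|r\|/(\smin\|x\|)=\nu\tan\theta$ and $\|b\|/(\smin\|x\|)=\nu\sec\theta$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with earlier derivations}

The main saving over \citet{Grcar2010a} is his lemma~6.3. That lemma constructs two orthonormal bases, represents $G^tG$ by a $2\times2$ matrix, solves the characteristic equation, extracts square roots of the roots, and converts the trace and determinant to angles. Both limits are then deduced from the angles. Here the upper limit comes from the same substitution as the exact formula, and the lower limit is the single line \eqref{eqn:lower}. The $n\times mn$ Jacobian matrix and its transpose are not formed. Of the theory of dual spaces, there remain only the exchange of two maxima and the first substitution.

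The lemma could also be avoided by combining published results. One would take the exact formula from Grcar's duality argument, take the upper limit from the usual bound on the derivative, and deduce the lower limit from the Frobenius condition number and $\|E\|\le\|E\|_{\rm F}$. Written out in full, that route determines the condition number in two norms and then bounds the derivative separately. Section~\ref{sec:A} does not need the Frobenius theorem, and in fact has it as a corollary. The maximum of $\sum G_{jk}E_{jk}$ over $\|E\|_{\rm F}\le1$ is $\|G\|_{\rm F}$, whose square is the left side of \eqref{eqn:lower}. By \eqref{eqn:sizes} this is largest at $y=w$, which gives the formula of Geurts.

\subsection{When the limits are strict}

\citet[sec.~5.1]{Grcar2010a} shows by a numerical example that $\chi_x(A)\vphantom{\big|}$ can differ from both limits. The cases of equality can be found by restoring the term $2\sigma_1\sigma_2$ that was discarded in \eqref{eqn:lower}. This is a supplement to theorem~\ref{thm:main} and is not used in its proof. If $r=0$ or $x=0$, then the two limits coincide.

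\begin{proposition}[Attainment of the limits]
Suppose $r\ne0$ and $x\ne0$. The upper limit equals $\chi_x(A)$ if and only if some eigenvector of $A^tA$ for $\smin^2$ is orthogonal to $x$. The lower limit equals $\chi_x(A)$ if and only if $n=1$.
\end{proposition}

\begin{proof}
Put $\alpha=\|r\|\,\|z\|>0$ and $\beta=\|Az\|\,\|x\|>0$, and let $\psi\in[0,\pi]$ be the angle between $z$ and $x$. Write $G=QH$, where $Q$ has the orthonormal columns $r/\|r\|$ and $-Az/\|Az\|$, and $H$ has the rows $\|r\|z^t$ and $\|Az\|x^t$. Then $(\sigma_1\sigma_2)^2=\det(HH^t)=(\alpha\beta\sin\psi)^2$. With \eqref{eqn:lower} this recovers the objective function of \citet[eqn.~4.15]{Grcar2010a},
\[
(\sigma_1+\sigma_2)^2=\alpha^2+\beta^2+2\alpha\beta\sin\psi .
\]

The upper limit is attained exactly when some $y$ gives equality in both parts of \eqref{eqn:sizes} and also $\sin\psi=1$. The former means that $y$ is an eigenvector for $\smin^2$. In that case $z$ is parallel to $y$, so the latter means $y^tx=0$.

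If $n=1$, then $y=\pm w$ and $\sin\psi=0$, so the lower limit is attained. Let $n\ge2$. If $x$ is not parallel to $w$, then $\sin\psi>0$ at $y=w$, and the lower limit is exceeded. If $x$ is parallel to $w$, choose a unit eigenvector $w'$ of $A^tA$ orthogonal to $w$, with eigenvalue $\lambda$, and let $y=w\cos s+w'\sin s$. As $s$ increases from $0$, the sum $\alpha^2+\beta^2$ changes by $O(s^2)$, while $\sin\psi=(\smin^2/\lambda)\,s+O(s^2)$ and $\alpha\beta$ stays away from $0$. The lower limit is therefore exceeded for small $s>0$.
\end{proof}

\end{document}
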